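# Bregman Projection Methods with the Burg Entropy Can Fail on a Smooth Monotone Variational Inequality with a Unique Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Burg entropy places every point on the boundary of the orthant at infinite Bregman distance. We ask whether Bregman extragradient methods still converge to such a point when it is the only solution of a smooth monotone variational inequality. They need not. We construct a $C^\infty$ convex–concave function on $[0,1]^5$ whose only saddle point is the origin, and for which the Bregman–Popov iterates return infinitely often to the opposite faces of the cube. This happens for every positive starting point and every bounded nonsummable sequence of stepsizes. Mirror-prox and the proximal point method fail on the same problem. The construction works for every smooth separable barrier $\sum_i\varphi(x_i)$ that is strongly convex on the cube and has $s|\varphi'(s)|$ bounded near $0$. Among kernels with this growth bound, Popov's method on cubes, with the usual stepsizes, solves all Lipschitz pseudomonotone problems if and only if the kernel is finite at the boundary. For strictly pseudomonotone Lipschitz operators on a cube, it converges with barriers as well.

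**Keywords:** Burg entropy; Itakura–Saito distance; Popov extragradient; variational inequalities; last-iterate convergence

## 1. Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $A:C\to\mathbb R^m$. The variational inequality problem (VIP) is to

$$
\text{find } z\in C \text{ such that } \langle Az,u-z\rangle\ge0\quad\forall u\in C. \tag{1}
$$

Korpelevich's extragradient method [2] solves monotone Lipschitz problems with two evaluations of $A$ and two projections per step. Popov [3] saved one evaluation, Censor, Gibali and Reich [4] replaced one projection by a projection onto a half-space, and Malitsky and Semenov [5] combined the two ideas. Bregman versions followed in [6,7]. Jolaoso, Aphane and Khan [1] extended them to pseudomonotone operators, with fixed and with self-adaptive stepsizes.

The experiments in [1, Example 3] compare four kernels on a problem whose solution is the origin, and the Burg entropy $-\sum_i\log x_i$ performs best. The theory of [1] does not cover this experiment. Its proofs rest on the Bregman distance to a solution, which here is infinite. This raises a question: *with the Burg entropy, does the method converge whenever a smooth monotone problem has exactly one solution?*

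Recent results suggest that it should. For the Shannon entropy, Orabona [8] proved that the iterates converge on every smooth convex–concave problem over a product of simplices, boundary solutions included. Azizian et al. [9] obtained local rates at boundary solutions for kernels that are finite on $C$. In convex minimization, mirror descent with logarithmic barriers reduces the objective error at the sharp rate $O(\log n/n)$; see De Marchi, Malitsky and Taylor [10]. A unique minimizer over a compact set is therefore always found. Iterate convergence for subanalytic objectives is treated by Chen, Fan and So [11], chiefly for kernels with closed domain.

The known negative results do not answer the question. Bolte and Pauwels [12] designed a kernel for which mirror descent diverges, but its cluster points are all minimizers. Cai et al. [13] showed that optimistic methods, including the log-barrier one, can have a large duality gap at an arbitrarily late time, but their matrix game depends on that time.

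We answer the question in the negative with one fixed problem on which the method fails from every start (Theorem 1). The failure is not a drift among solutions: the iterates have cluster points that do not solve (1). We are not aware of an earlier example of this kind for the Burg entropy. Such a problem exists for every barrier with at most logarithmic slope, however slowly it blows up. On a cube, we also show that either a finite kernel or a strictly pseudomonotone operator restores convergence (Theorem 2). Together these results give an exact criterion on the kernel within this growth class (Corollary 1).

Section 2 fixes the class of kernels. Section 3 states the algorithm and proves the results. Section 4 applies them to other methods and to a zero-sum game, and Section 5 concludes.

## 2. Preliminaries

Scalar functions and inequalities act on vectors coordinatewise. Unless stated otherwise, $C=[0,1]^m$.

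**Definition 1.** An operator $A:C\to\mathbb R^m$ is

(i) *monotone* if $\langle Au-Az,u-z\rangle\ge0$ for all $u,z\in C$;

(ii) *pseudomonotone* if $\langle Az,u-z\rangle\ge0$ implies $\langle Au,u-z\rangle\ge0$;

(iii) *strictly pseudomonotone* if, in addition, the last inequality is strict whenever $u\ne z$.

Strongly pseudomonotone operators in the sense of [1] satisfy (iii).

**Definition 2.** A *kernel* is a function $f(x)=\sum_i\varphi(x_i)$, where $\varphi\in C^2(0,\infty)$, $\varphi''>0$, $\varphi''\ge\sigma>0$ on $(0,1]$, and $\varphi'(0+)=-\infty$. It is *finite* if $\varphi(0+)<\infty$, and a *barrier* otherwise. It has *at most logarithmic slope* if $s|\varphi'(s)|$ is bounded on $(0,1]$.

The Bregman distance is $\Delta_f(z,a)=f(z)-f(a)-\langle\nabla f(a),z-a\rangle$. On $(0,1]^m$ it is at least $\frac\sigma2\|z-a\|^2$. Adding a linear function to $\varphi$ does not change it, so we assume $\varphi'(1)=0$.

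Let $\psi:[0,\infty)\to(0,1]$ be the inverse of $-\varphi'$, extended by $\psi=1$ on $(-\infty,0)$. It is continuous and nonincreasing, and tends to $0$ at $+\infty$. Put

$$
\Psi(y)=\int_0^y\psi(s)\,ds .
$$

Then $\Psi$ is strictly increasing and $\Psi(y)\le y$. Computing the area under $\psi$ in two ways gives $\Psi(\infty)=\varphi(0+)-\varphi(1)$. Thus $f$ is a barrier exactly when $\psi$ is not integrable on $[0,\infty)$. It has at most logarithmic slope exactly when, for some $\kappa>0$,

$$
y\,\psi(y)\le\kappa\qquad\forall y>0. \tag{2}
$$

Every finite kernel satisfies (2), since $y\psi(y)\le\Psi(y)$.

**Example 1.**

(i) The Shannon entropy has $\psi(y)=e^{-y}$ for $y\ge0$, and is finite.

(ii) The Burg entropy has $\psi(y)=1/(1+y)$. It is a barrier with $\sigma=\kappa=1$, and $\Delta_f$ is the Itakura–Saito distance.

(iii) The choice $\psi(y)=e/((e+y)\log(e+y))$ gives a barrier that satisfies (2) and grows only like $\log\log(1/s)$.

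For $a>0$, the minimizer of $\langle u,\cdot\rangle+\Delta_f(\cdot,a)$ over $C$ is

$$
P(a,u)=\psi(-\nabla f(a)+u). \tag{3}
$$

Setting $P(a,u)_i=0$ when $a_i=0$ makes $P$ continuous on $C\times\mathbb R^m$.

Finally, for $z\in C$, $a\in(0,1]^m$ and $y=-\nabla f(a)\ge0$, define

$$
E(z,a)=\sum_i\big(z_iy_i-\Psi(y_i)\big). \tag{4}
$$

Since $\Psi(y_i)=a_iy_i+\varphi(a_i)-\varphi(1)$, we have $\Delta_f(z,a)=E(z,a)+f(z)-m\varphi(1)$. Unlike $\Delta_f$, the function $E$ is finite for every $z\in C$.

## 3. Main Results

**Algorithm BP (Bregman–Popov).** Choose $a_1,b_0\in(0,1]^m$. For $n\ge1$, with stepsize $\lambda_n>0$, compute

$$
b_n=P(a_n,\lambda_nAb_{n-1}),\qquad
a_{n+1}=\operatorname*{argmin}_{x\in D_n}\{\lambda_n\langle Ab_n,x\rangle+\Delta_f(x,a_n)\}.
$$

In the *full version*, $D_n=C$, so that $a_{n+1}=P(a_n,\lambda_nAb_n)$. In the *half-space version*, which is the one studied in [1],

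$$
D_n=\{x:\langle\nabla f(a_n)-\lambda_nAb_{n-1}-\nabla f(b_n),x-b_n\rangle\le0\}.
$$

Statements about the half-space version concern runs in which all the minimizers exist.

For an $L$-Lipschitz operator, the two stepsize rules of [1], in the form used in its proofs, are as follows.

**(S1)** $\lambda_n=\lambda$, where $0<\lambda L<(\sqrt2-1)\sigma$.

**(S2)** $\lambda_1>0$ and $\lambda_{n+1}=\min\{\lambda_n,\ \alpha\|b_n-b_{n-1}\|/\|Ab_n-Ab_{n-1}\|\}$, where $0<\alpha<(\sqrt2-1)\sigma$. The quotient is read as $+\infty$ if its denominator vanishes.

Under either rule, $\{\lambda_n\}$ is nonincreasing with a limit $\lambda>0$. Since $\lambda_n/\lambda_{n+1}\to1$, there is $\theta\in(0,\sqrt2-1)$ such that, for all large $n$,

$$
\lambda_n\|Ab_n-Ab_{n-1}\|\le\theta\sigma\|b_n-b_{n-1}\|. \tag{5}
$$

### 3.1. Failure for Barrier Kernels

**Assumption 1.** The kernel $f$ is a barrier and satisfies (2).

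Write points of $[0,1]^5$ as $z=(x,q,w,v_1,v_2)$. Let $\beta:[0,1]\to\mathbb R$ be smooth and convex, with $\beta(0)=\beta'(0)=0$. Define

$$
\mathcal L(x,q;w,v_1,v_2)=\int_0^q\beta'(s)^2\,ds+w(x-q)-x\big(\beta(v_1)+\beta(v_2)\big). \tag{6}
$$

On the cube, $\mathcal L$ is convex in $(x,q)$ and concave in $(w,v_1,v_2)$. Its saddle operator

$$
Az=\big(w-\beta(v_1)-\beta(v_2),\ \ \beta'(q)^2-w,\ \ q-x,\ \ x\beta'(v_1),\ \ x\beta'(v_2)\big) \tag{7}
$$

is therefore smooth and monotone. The next definition lets us treat all methods and stepsizes at once.

**Definition 3.** Let $R\ge1$. An *$R$-path* on $[0,H]$ consists of a Lipschitz map $Y:[0,H]\to[0,\infty)^5$ and a measurable map $z:[0,H]\to(0,1]^5$ such that

$$
Y(0)\le R,\qquad Y'=Az\ \text{ a.e.},\qquad \psi(Y+R)\le z\le\psi(Y-R).
$$

**Remark 1.** The idea behind the next lemma is the following. Suppose that $\beta$ has a tiny slope near $0$. The multiplier $w$ of the constraint $x\le q$ then pushes $x$ down for a long time. Because $\psi$ is not integrable, $x$ becomes very small. Eventually $w$ is so weak that $v_1$ and $v_2$ take over and push $x$ up. With two of them, the rise is too fast for $w$ to recover, and $x$ reaches $1$. The slow recovery of a large dual variable is the lack of forgetfulness identified in [13]. Here it is triggered at infinitely many scales of one problem.

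**Lemma 1.** *Let Assumption 1 hold and let $R\ge1$. There are arbitrarily large numbers $N$, depending only on $\varphi$ and $R$, with the following property. Put $\gamma=e^{-N}$ and $H=e^{2N}$. If*

$$
\beta'\le\gamma\ \text{ on }[0,\psi(R)],\qquad \beta(v)\ge\tfrac34\gamma v\ \text{ for }v\in[N^{-4},1], \tag{8}
$$

*then there is no $R$-path on $[0,H]$.*

**Proof.** Define

$$
c=\psi(3R+1),\quad \Lambda=\frac{16\kappa}{c},\quad k(t)=\Psi(\Psi(t))-8R-4\Lambda,\quad \eta(t)=\frac1t\int_0^t\psi(k(s))\,ds .
$$

Since $f$ is a barrier, $k(t)$ increases to $\infty$, and so $\eta(t)\to0$. Fix $\tau\ge4R/c$ such that $\eta\le c/2$ on $[\tau,\infty)$.

Because $\psi$ is not integrable, there are arbitrarily large $N$ with

$$
\psi(N^2)\ge N^{-4}.
$$

We take such an $N$. Each requirement below that $N$ be large depends only on $\varphi$ and $R$.

Suppose that an $R$-path exists. Write $Y=(X,Q,W,V_1,V_2)$ and

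$$
F=\beta(v_1)+\beta(v_2),\qquad J(t)=\gamma\int_0^tx\,ds,\qquad \Omega(t)=\int_0^tw\,ds .
$$

Thus $X'=w-F$. We shall show that $X(H)<0$.

*Step 1: Basic bounds.* Whenever $Q>2R$, we have $q\le\psi(R)$, and hence $Q'\le\gamma^2=1/H$. Therefore $Q\le2R+1$ and $q\ge c$ on $[0,H]$. Since $W'=q-x$, it follows that

$$
ct-J/\gamma\le W\le R+t .
$$

The upper bound gives $w\ge\psi(t+2R)$, so

$$
\Omega(t)+2R\ge\Psi(t). \tag{9}
$$

If $t\ge\tau$ and $J\le\gamma ct/2$, the lower bound gives $W-R\ge ct/4$. By (2), we obtain

$$
w\le\frac{\Lambda}{4t}\qquad\text{whenever } t\ge\tau\text{ and }J\le\gamma ct/2. \tag{10}
$$

Whenever $V_i>2R$, we have $v_i\le\psi(R)$, and hence $V_i'\le\gamma x=J'$. Thus $V_i\le2R+J$ and $v_i\ge\psi(J+3R)$. By (8) and the choice of $N$,

$$
F\ge\tfrac32\gamma\,\psi(J+3R)\qquad\text{whenever }J+3R\le N^2. \tag{11}
$$

Convexity gives $\beta(v)\le v\beta'(v)\le\beta'(v)$. Hence $xF\le V_1'+V_2'$, and

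$$
\int_0^txF\,ds\le4R+2J(t). \tag{12}
$$

*Step 2: The coordinate $x$ becomes small.* Let $t_1$ be the largest $t\le H$ with $J(t)\le2\Lambda$. We have $X\le R+\Omega$ and $\psi(X+R)\le x$, so

$$
\frac{d}{dt}\Psi(X+R)=\psi(X+R)(w-F)\ge\psi(\Omega+2R)\,\Omega'-xF .
$$

Integrating and using (9) and (12), we get, for $t\le t_1$,

$$
X+R\ge\Psi(X+R)\ge\Psi(\Psi(t))-6R-4\Lambda .
$$

Since $x\le\psi(X-R)$, this shows that

$$
X(t)-R\ge k(t)\quad\text{and}\quad J(t)\le\gamma t\,\eta(t)\qquad(0<t\le t_1). \tag{13}
$$

In particular, (10) applies whenever $\tau\le t\le t_1$. Hence, for large $N$,

$$
X+R\le2R+\tau+\tfrac\Lambda4\log H\le N^2\qquad\text{on }[0,t_1]. \tag{14}
$$

Thus $x\ge N^{-4}$ on this interval, and $t_1\le2\Lambda N^4e^N\le H/2$ for large $N$. It follows that $J(t_1)=2\Lambda$.

Define $t_0<t_1$ by $J(t_0)=\Lambda$. Since $x\le1$, we have $t_0\ge\Lambda e^N$. For large $N$ and $t\in[t_0,t_1]$, estimates (10) and (13) give

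$$
w\le\frac{\Lambda}{4t}\le\frac{J}{4t}\le\frac\gamma4\eta(t)\le\frac\gamma4\psi(2\Lambda+3R)\le\frac\gamma4\psi(J+3R).
$$

Together with (11), this yields

$$
X'\le-\tfrac54\gamma\,\psi(J+3R) \tag{15}
$$

a.e. on $[t_0,t_1]$.

Put $K=X(t_1)-R$. Since $X$ decreases on $[t_0,t_1]$, we have $x\le\psi(K)$ there. Consequently,

$$
\Lambda=J(t_1)-J(t_0)\le\gamma\,\psi(K)\,t_1. \tag{16}
$$

By (13) and (14), $k(\Lambda e^N)\le K\le N^2$. For large $N$ we therefore have

$$
\tfrac14\Psi(K)>R+\tfrac54\Psi(2\Lambda+3R). \tag{17}
$$

In particular, $J(t_1)+3R<K$.

*Step 3: The multiplier cannot stop the rise of $x$.* Let $t_2$ be the largest $t\le H$ with $J(t)+3R\le K$. On $[t_1,t_2]$, inequalities (2) and (16) give

$$
J\le K\le\frac{\kappa}{\psi(K)}\le\frac{\kappa\gamma t_1}{\Lambda}=\frac{\gamma ct_1}{16}.
$$

So (10) applies. Using (16) again,

$$
w\le\frac{\Lambda}{4t_1}\le\frac\gamma4\psi(K)\le\frac\gamma4\psi(J+3R).
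$$

By (11), inequality (15) therefore also holds on $[t_1,t_2]$. Since $X'<0$ and $x\le\psi(X-R)$, we obtain

$$
\frac d{dt}\Psi(X-R)\le xX'\le-\frac54\,\frac d{dt}\Psi(J+3R).
$$

Integrate over $[t_1,t_2]$, and use $\Psi(X-R)\ge\Psi(-R)=-R$ and (17):

$$
\tfrac54\Psi\big(J(t_2)+3R\big)\le\Psi(K)+R+\tfrac54\Psi(2\Lambda+3R)<\tfrac54\Psi(K).
$$

Hence $J(t_2)+3R<K$, which forces $t_2=H$.

Now (15) gives $X'\le-\gamma\psi(N^2)\le-e^{-N}N^{-4}$ on $[t_1,H]$, an interval of length at least $H/2$. By (14),

$$
X(H)\le N^2-\tfrac12e^NN^{-4}<0
$$

for large $N$. This contradicts $Y\ge0$. $\square$

**Theorem 1.** *Let Assumption 1 hold; for example, let $f$ be the Burg entropy. Then $\beta$ can be chosen so that the $C^\infty$ monotone operator (7) has the following properties.*

*(a) The origin is the only solution of (1) on $[0,1]^5$. The same holds on every closed convex subset that contains $[0,\varepsilon]^5$ for some $\varepsilon>0$.*

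*(b) Let $\{\lambda_n\}$ be positive and bounded, with $\sum\lambda_n=\infty$. For every sequence $\{z_n\}\subset(0,1]^5$, the sequence*

$$
\nabla f(z_n)+\sum_{j<n}\lambda_jAz_j \tag{18}
$$

*is unbounded.*

*(c) For all such stepsizes, including (S1) and (S2), and for all starting points, both versions of Algorithm BP satisfy $\|b_n\|_\infty=1$ for infinitely many $n$. In particular, neither $\{a_n\}$ nor $\{b_n\}$ converges to the solution.*

**Proof.** Set $R_1=1$ and $r_1=\psi(1)$. Given $R_j$ and $r_j=\psi(R_j)$, choose $N_j$ from Lemma 1 for $R=R_j$. Take it so large that $N_j\ge N_{j-1}+1$, where $N_0=0$, and that

$$
r_{j+1}:=\tfrac18N_j^{-4}<r_j .
$$

Put $R_{j+1}=-\varphi'(r_{j+1})$ and $\gamma_j=e^{-N_j}$. Then $r_j\downarrow0$, $\gamma_j\downarrow0$ and $R_j\uparrow\infty$.

Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\beta(0)=0$ and

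$$
\beta'(v)=\sum_{j\ge1}(\gamma_j-\gamma_{j+1})\,\chi(v/r_{j+1}).
$$

The $l$-th derivative of the $j$-th term is uniformly $O(e^{-N_j}N_j^{4l})$, which is summable in $j$. Hence $\beta$ is $C^\infty$. It is also convex, and $\beta'(0)=0$.

On $[0,r_j]$ the terms of index less than $j$ vanish, so $\beta'\le\gamma_j$ there. For $v\ge2r_{j+1}$ we have $\beta'(v)\ge\gamma_j$. Thus $\beta$ and $\beta'$ are positive on $(0,1]$, and

$$
\beta(v)\ge\gamma_j(v-2r_{j+1})\ge\tfrac34\gamma_jv\qquad\text{for }v\ge N_j^{-4}.
$$

So (8) holds for every pair $(R_j,N_j)$.

(a) Since $A0=0$, the origin is a solution. Let $z$ be any solution. Taking $u=0$ in (1) gives

$$
0\ge\langle Az,z\rangle=q\beta'(q)^2+x\sum_{i=1}^2\big(v_i\beta'(v_i)-\beta(v_i)\big).
$$

All terms on the right are nonnegative. Hence $q=0$ and $\langle Az,z\rangle=0$, and then (1) gives $Az\ge0$. The second and third coordinates of (7) force $w=x=0$. The first then forces $v_1=v_2=0$.

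(b) Suppose that all coordinates of (18) lie in $[-M,M]$. Put $s_n=\sum_{j<n}\lambda_j$ and $z(t)=z_n$ on $[s_n,s_{n+1})$, and define

$$
Y(t)=(M,\dots,M)+\int_0^tAz(s)\,ds\qquad(t\ge0).
$$

Then $Y(s_n)\ge-\nabla f(z_n)\ge0$. Since $Y$ is affine between these times, $Y\ge0$. Moreover,

$$
\|Y(t)+\nabla f(z(t))\|_\infty\le2M+\sup_n\lambda_n\,\max_{u\in C}\|Au\|_\infty .
$$

As $z=\psi(-\nabla f(z))$, the pair $(Y,z)$ is an $R_j$-path on $[0,e^{2N_j}]$ for every large $j$. This contradicts Lemma 1.

(c) Suppose that $b_n\in(0,1)^5$ for all large $n$. For these $n$,

$$
\nabla f(b_n)=\nabla f(a_n)-\lambda_nAb_{n-1}.
$$

In the half-space version, this means that $D_n=\mathbb R^5$. In the full version, $a_{n+1,i}=1$ would imply $(Ab_n)_i\le0$ and then $b_{n+1,i}=1$, by (3). So in that version $a_{n+1}\in(0,1)^5$.

In both cases, $\nabla f(a_{n+1})=\nabla f(a_n)-\lambda_nAb_n$ for all large $n$. Thus (18) is bounded for $z_n=b_n$, contrary to (b). Finally, $a_n\to0$ would imply $b_n\to0$, by (3). $\square$

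### 3.2. Two Conditions That Restore Convergence

From now on, $f$ is any kernel and we use the full version of Algorithm BP. The following estimate is that of [1, Lemma 4] and [6], written with $E$ so that it applies to boundary points.

**Lemma 2.** *Put*

$$
e_n=\theta\Delta_f(a_n,b_{n-1}),\qquad d_n=\big(1-(1+\sqrt2)\theta\big)\big(\Delta_f(b_n,a_n)+\Delta_f(a_{n+1},b_n)\big).
$$

*Whenever (5) holds, every $z\in C$ satisfies*

$$
E(z,a_{n+1})+e_{n+1}+d_n+\lambda_n\langle Ab_n,b_n-z\rangle\le E(z,a_n)+e_n. \tag{19}
$$

**Proof.** Let $z>0$. Test the optimality condition for $a_{n+1}$ at $z$, and the one for $b_n$ at $a_{n+1}$. Adding the two and using the three-point identity gives

$$
\begin{aligned}
\Delta_f(z,a_{n+1})\le{}&\Delta_f(z,a_n)-\Delta_f(a_{n+1},b_n)-\Delta_f(b_n,a_n)\\
&-\lambda_n\langle Ab_n,b_n-z\rangle+\lambda_n\langle Ab_n-Ab_{n-1},b_n-a_{n+1}\rangle .
\end{aligned}
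$$

By (5), the triangle inequality and $2(s+t)u\le(1+\sqrt2)s^2+t^2+\sqrt2u^2$, the last term is at most

$$
\theta\big[(1+\sqrt2)\Delta_f(b_n,a_n)+\Delta_f(a_n,b_{n-1})+\sqrt2\,\Delta_f(a_{n+1},b_n)\big].
$$

This proves (19) for $z>0$. The general case follows by continuity in $z$. $\square$

**Theorem 2.** *Let $A$ be Lipschitz on $C=[0,1]^m$, and run the full version of Algorithm BP with rule (S1) or (S2). Then $\{a_n\}$ and $\{b_n\}$ converge to the same solution of (1) in each of the following cases:*

*(i) $f$ is finite and $A$ is pseudomonotone;*

*(ii) $f$ is any kernel, and some $z^*\in C$ satisfies $\langle Au,u-z^*\rangle>0$ for all $u\in C\setminus\{z^*\}$.*

A solution exists because $C$ is compact, so (ii) covers all strictly pseudomonotone Lipschitz operators. Its hypothesis is a form of the strict coherence of [14]. Its proof follows the pattern of the Butler–McGehee lemma [15]. Part (i) adapts Orabona's boundary argument [8], with the integrability of $\psi$ in place of his estimates for the Shannon entropy.

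**Proof.** Write $y_n=-\nabla f(a_n)$. By (3), $y_{n+1}=\max\{y_n+\lambda_nAb_n,0\}$.

(i) Here $E\ge-m\Psi(\infty)$. Applying (19) at a solution gives $\sum d_n<\infty$. Hence $e_n$, $\|a_n-b_n\|$ and $\|a_{n+1}-b_n\|$ all tend to $0$. Every cluster point $z$ therefore satisfies $z=P(z,\lambda Az)$, that is,

$$
(Az)_i=0\ \text{ if }0<z_i<1,\qquad (Az)_i\le0\ \text{ if }z_i=1. \tag{20}
$$

Fix a cluster point $z$, and let $Z=\{i:z_i=0,\ (Az)_i<0\}$. By (20), $z$ solves the VIP on the face $\{u\in C:u_i=0\text{ for }i\in Z\}$. Pseudomonotonicity on this face and Lipschitz continuity give a constant $M$ such that

$$
\langle Au,u-z\rangle\ge-M\sum_{i\in Z}u_i\qquad\forall u\in C. \tag{21}
$$

Choose $\delta>0$ and a closed ball $U$ about $z$, relative to $C$, on which $(Au)_i\le-\delta$ and $u_i<1$ for all $i\in Z$. By (20), every cluster point in $U$ vanishes on $Z$. Thus, for $i\in Z$, we have $y_{n,i}\to\infty$ along the indices with $b_n\in U$.

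Suppose that $b_n\in U$ for $p\le n\le p'$, where $p$ is large. For $i\in Z$, the number $y_{n,i}$ drops by at least $\lambda\delta$ at each of these steps. With $M'=\lambda_1\max_{u\in C}\|Au\|_\infty$, we get

$$
\sum_{n=p}^{p'}b_{n,i}\le\sum_{l\ge0}\psi(y_{p',i}-M'+l\lambda\delta).
$$

Since $\psi$ is nonincreasing and integrable on $[0,\infty)$, the right side tends to $0$ as $p\to\infty$, uniformly in $p'$. Now (19) and (21) give, with the same uniformity,

$$
\tfrac\sigma2\|z-a_{p'+1}\|^2\le\Delta_f(z,a_{p'+1})\le\Delta_f(z,a_p)+o(1). \tag{22}
$$

We have $\Delta_f(z,a)\to0$ as $a\to z$, because a coordinate with $z_i=0$ contributes $\Psi(\infty)-\Psi(y_i)$. Take $p$ large with $a_p$ close to $z$. Then (22) and induction show that $b_n\in U$ for all $n\ge p$.

An index $i\in Z$ would now have $y_{n,i}\to-\infty$, which is impossible. So $Z$ is empty and $z$ solves (1). By (22), $a_n\to z$, and hence $b_n\to z$.

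(ii) Letting $u$ tend to $z^*$ along segments shows that $z^*$ solves (1). The state $\xi_n=(a_n,b_{n-1})$ evolves by a map that is continuous in $(\xi_n,\lambda_n)\in C^2\times(0,\infty)$ and fixes $\xi^*=(z^*,z^*)$.

Since $y_n=O(n)$ and $\Psi(y)=o(y)$, we have $E(z^*,a_n)\ge-o(n)$. Summing (19) gives

$$
\sum_{j\le n}\big(d_j+\lambda_j\langle Ab_j,b_j-z^*\rangle\big)=o(n).
$$

The terms are nonnegative, so they tend to $0$ along a subsequence. By the hypothesis and compactness, $\xi^*$ is a cluster point of $\{\xi_n\}$.

Suppose that $\xi_n\not\to\xi^*$. Choose $r>0$ such that $\|\xi_n-\xi^*\|>r$ infinitely often, and such that $r<z_i^*/2$ whenever $z_i^*>0$. Take $n_l\to\infty$ with $\xi_{n_l}\to\xi^*$. Let $p_l$ be the first later index at which the distance to $\xi^*$ exceeds $r$. Continuity at the fixed point gives $p_l-n_l\to\infty$.

After passing to a subsequence, $\xi_{p_l+n}$ converges for each $n\le0$ to some $\bar\xi_n=(\bar a_n,\bar b_{n-1})$. This limit is an orbit of the algorithm with stepsize $\lambda$. It satisfies (5), and

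$$
\|\bar\xi_n-\xi^*\|\le r\quad(n<0),\qquad \|\bar\xi_0-\xi^*\|\ge r. \tag{23}
$$

The map $P$ preserves supports, so all $\bar a_n$ and $\bar b_{n-1}$ have a common support $S$. By the choice of $r$, it contains the support of $z^*$. Apply Lemma 2 in the coordinates of $S$, and let $E_S$, $\bar e_n$ and $\bar d_n$ denote the resulting quantities.

The sequence $G_n=E_S(z^*,\bar a_n)+\bar e_n$ is finite and nonincreasing. It is also bounded above. Indeed, (4) and (23) bound $E_S(z^*,\bar a_n)$ from above. The numbers $\bar e_n$ are bounded because $\nabla f(\bar a_n)-\nabla f(\bar b_{n-1})$ is bounded on $S$, by (3). Summing (19) therefore gives

$$
\sum_{n<0}\big(\bar d_n+\lambda\langle A\bar b_n,\bar b_n-z^*\rangle\big)<\infty .
$$

Hence $\bar a_n\to z^*$ and $\bar e_n\to0$ as $n\to-\infty$.

The function $y\mapsto z_i^*y-\Psi(y)$ has derivative $z_i^*-\psi(y)$. So, as $a\to z^*$, the value $E_S(z^*,a)$ tends to its infimum, which may be $-\infty$ and can be attained only at $a=z^*$. Thus $G_n$ tends to this infimum as $n\to-\infty$. Since $G_0\le G_n$ for all $n\le0$, we must have $\bar a_0=z^*$ and $\bar e_0=0$. Then $\bar\xi_0=\xi^*$, contrary to (23). $\square$

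**Corollary 1.** *Let $f$ be a kernel with at most logarithmic slope. For the full version of Algorithm BP with rule (S1) or (S2), the following statements are equivalent.*

*(a) The kernel is finite.*

*(b) The iterates converge to a solution for every $m$, every Lipschitz pseudomonotone operator on $[0,1]^m$ and every starting point.*

*(c) For every $C^\infty$ monotone operator on $[0,1]^5$ with a unique solution, at least one run converges to that solution.*

**Proof.** Theorem 2(i) shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then (c) fails by Theorem 1. $\square$

## 4. Examples

Throughout this section, $f$ is the Burg entropy, $\mathcal L$ and $A$ are those of Theorem 1, and the stepsizes are positive, bounded and nonsummable.

**Example 2 (Other Bregman methods).** Consider $a_{n+1}=P(a_n,\lambda_nAb_n)$ on $[0,1]^5$, from a positive starting point. Three choices of $b_n$ give classical methods:

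- $b_n=a_n$ gives mirror descent;
- $b_n=P(a_n,\lambda_nAa_n)$ gives mirror-prox [16];
- $b_n=a_{n+1}$ gives the Bregman proximal point method.

In each case $\nabla f(b_n)-\nabla f(a_n)$ is bounded. If $a_n\to0$, then eventually $\nabla f(a_{n+1})=\nabla f(a_n)-\lambda_nAb_n$. The sequence (18) would then be bounded for $z_n=b_n$. Hence none of these methods converges to the solution.

**Example 3 (A zero-sum game).** Let two players choose the probability vectors

$$
(x,\ q,\ 1-x-q)\qquad\text{and}\qquad(w,\ v_1,\ v_2,\ 1-w-v_1-v_2),
$$

and let the first pay $\mathcal L$ to the second. By Theorem 1(a), this smooth convex–concave game has a unique equilibrium, in which each player uses only the last action.

Suppose that both players run optimistic mirror descent, which is the full version of Algorithm BP on the product of simplices, with the logarithmic barrier on all seven probabilities. In the five free coordinates the kernel is $f+h$, where

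$$
h=-\log(1-x-q)-\log(1-w-v_1-v_2).
$$

All steps are interior, so $\nabla(f+h)(b_n)+\sum_{j<n}\lambda_jAb_j$ is bounded. By Theorem 1(b), $\nabla h(b_n)$ is unbounded. From every interior start, the points $b_n$ therefore satisfy

$$
\liminf_{n\to\infty}\ \min\{1-x_n-q_n,\ \ 1-w_n-v_{1,n}-v_{2,n}\}=0 .
$$

So one of the players almost abandons the equilibrium action infinitely often, and the duality gap does not tend to zero. With the Shannon entropy and a small constant stepsize, the same method converges on the same game [8].

**Example 4 (A small perturbation).** For every $\delta>0$, the operator $z\mapsto Az+\delta z$ is strongly monotone, and its solution on $[0,1]^5$ is still the origin. By Theorem 2(ii), the full version of Algorithm BP with the Burg entropy converges to it under (S1) or (S2).

## 5. Conclusions

With the Burg entropy, smoothness, monotonicity, compactness and uniqueness of the solution do not together ensure that Bregman extragradient iterates approach that solution. This does not contradict the theorems of [1], whose hypotheses exclude the Burg entropy, but it shows that they cannot be extended to it. Among separable kernels with at most logarithmic slope, Popov's method solves all Lipschitz pseudomonotone problems on cubes exactly when the kernel is finite at the boundary. Barriers remain safe on a cube for strictly pseudomonotone Lipschitz operators.

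Our counterexample is smooth but not analytic, and it does not cover barriers steeper than the logarithm. The convergence results are proved for projections onto the cube, not for the half-space version.
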